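\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Sym}{\mathrm{Sym}_d}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}

\title{Identifying Drift, Diffusion, and Causal Structure\\ from Four Snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear stochastic differential equations (SDEs) with additive noise are a standard model for populations that can be sampled but not tracked. Guan et al.\ proved that the drift and diffusion are generically identifiable when the marginals are observed at all times. We show that four snapshots suffice in every dimension, and we determine which observation times work. In dimension $d\ge2$ and with noise of full rank, a finite set of times identifies almost every SDE, for every square-integrable initial distribution, if and only if it has at least four elements and does not lie on a regular grid. Uniqueness is global, and only covariances are used. For four or more times on a grid, the only generic ambiguity is aliasing, with exactly one exception: four equally spaced times in dimension $d\ge3$. For initial distributions without generalized rotational symmetries, three snapshots at almost any times identify any given SDE, and two are not enough. We deduce that four snapshots generically recover the causal graph, however sparse, provided that it contains all self-edges.
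\end{abstract}

\section{Introduction}

This work determines which finite sets of observation times identify a generic linear SDE from its temporal marginals. The question comes from experiments in which trajectories are unavailable. Single-cell sequencing is the standard example: measuring a cell destroys it, so each time point yields a sample from one marginal, or \emph{snapshot}. Time points are costly, and there are usually far fewer of them than there are variables.

We consider the model
\begin{equation}\label{eq:sde}
\dd X_t=AX_t\,\dd t+G\,\dd W_t,\qquad X_0\sim p_0,\qquad A\in\R^{d\times d},\quad G\in\R^{d\times m},
\end{equation}
in which both the drift $A$ and the diffusion $H=GG^\top$ are unknown. \citet{guan} proved that the marginals determine every $(A,H)$ when $p_0$ has no generalized rotational symmetry, and almost every $(A,H)$ when $p_0$ is arbitrary. Both proofs differentiate in time, so they need continuous observation. Those authors note that discrete sampling permits aliasing, and they leave the case of finitely many times open. Counting parameters shows that at least four snapshots are needed in general. We prove that this bound is attained.

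\subsection{Our Contributions}

Throughout, $d\ge2$, and the initial marginal counts as one of the snapshots.

\begin{enumerate}
\item In Section~\ref{sec:ident}, we replace continuous observation by the optimal number of snapshots in both theorems of \citet{guan}.
\begin{enumerate}
\item Under their symmetry-breaking condition on $p_0$, every parameter is identified by three snapshots at almost any times (Theorem~\ref{thm:three}).
\item Our main result, Theorem~\ref{thm:four}, allows any $p_0$ with a covariance matrix. For noise of full rank, the covariances at \emph{any} four times that are not equally spaced determine almost every parameter up to aliasing. If the times do not lie on a grid, they determine it uniquely. Competing parameters are not assumed to be generic, bounded, or close to the truth.
\item These counts are optimal, which gives a characterization of the identifying sets of times (Corollary~\ref{cor:class}).
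\item Theorem~\ref{thm:four} also covers low-rank noise, unless the initial covariance is too degenerate. In the remaining cases, six suitably placed snapshots suffice (Proposition~\ref{prop:lowrank}).
\end{enumerate}
\item In Section~\ref{sec:causal}, we show that four snapshots identify almost every drift supported on a given graph with self-edges. This needs an extra argument, because sparse matrices form a null set.
\end{enumerate}

\section{Background and Related Work}

We first fix notation, then review what is known under continuous and discrete observation, and finally list the tools that we use.

\subsection{Linear Additive Noise SDEs}

Let $\Sym$ be the space of real symmetric $d\times d$ matrices, and let $\Theta=\{(A,H):A\in\R^{d\times d},\ H\succeq0\}$. The solution of \eqref{eq:sde} is the sum of $e^{At}X_0$ and an independent centered Gaussian vector with covariance
\[
Q_t=\int_0^te^{As}He^{A^\top s}\,\dd s .
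\]
If $\varphi$ is the characteristic function of $p_0$, then that of the marginal $p_t$ is
\begin{equation}\label{eq:cf}
\varphi_t(\xi)=\varphi(e^{A^\top t}\xi)\,e^{-\xi^\top Q_t\xi/2}.
\end{equation}
If $p_0$ has covariance $C_0$, then $p_t$ has covariance
\begin{equation}\label{eq:cov}
C_t=e^{At}C_0e^{A^\top t}+Q_t=C_0+\int_0^te^{As}Ve^{A^\top s}\,\dd s,\qquad V=AC_0+C_0A^\top+H .
\end{equation}
A tilde marks the corresponding objects for a second parameter started from the same $p_0$.

A \emph{schedule} is a set $T=\{0=t_0<t_1<\dots<t_n\}$ with $n\ge1$. It is \emph{commensurate} if $T\subset h\mathbb Z$ for some $h>0$, and the largest such $h$ is its \emph{step}. Otherwise it is \emph{incommensurate}, meaning that some ratio $t_k/t_l$ is irrational. We say that data \emph{identify} $(A,H)$ if no other element of $\Theta$ produces the same data.

\subsection{Identifiability from Continuous Observation}

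\citet{guan} call $p_0$ \emph{weakly auto-rotationally invariant} (weakly ARI) if there is a matrix $B\ne0$ such that all the maps $e^{B\theta}$, $\theta\in\R$, preserve its cumulants of every order other than two. Their Section~3.2 proves the two results that we improve. First, if $p_0$ has a moment generating function, then $(p_t)_{t\ge0}$ identifies every parameter if and only if $p_0$ is not weakly ARI. Second, for any $C_0$, the curve $(C_t)_{t\ge0}$ identifies $(A,GG^\top)$ for almost every $(A,G)$.

For nonlinear models, \citet{gradient} identify a gradient drift and a scalar diffusivity from any non-stationary curve of marginals. \citet{yuli} identify a sufficiently smooth, uniformly elliptic SDE from its curve of marginals, for a comeager set of initial densities.

\subsection{Inference from Finitely Many Times}

Aliasing on a regular grid is classical, and occurs even when trajectories are observed \citep{phillips,hansen}. \citet{aalto} study the recovery of a linear drift by tracking the distribution of an ensemble across snapshots. \citet{gradient} show that three distinct marginals at random times single out a gradient-flow SDE within a countable family. \citet{nguyen} identify polynomial drifts, with known diffusion, from finitely many Gaussian marginals together with their time derivatives. They also give an aliasing example for snapshots alone, and point out that a rank condition on the snapshot map gives only local uniqueness.

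For analytic models with $r$ parameters, \citet{sontag} shows that $2r+1$ generic experiments distinguish any two parameters that can be distinguished at all. Here this gives a number of generic times of order $d^2$. Our counts of three and four do not depend on $d$, and our main theorem holds at prescribed times.

\subsection{Tools}

We use Sard's theorem and the following standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item A nonzero real-analytic function on a connected open set vanishes only on a null set \citep{mityagin}. Hence a real rational map that is a submersion at one point is a submersion almost everywhere, and preimages of null sets under it are null.
\item A subset of $\R^k$ defined by finitely many analytic equations and inequalities is a countable union of analytic submanifolds \citep{bm}.
\item A projection of a constructible subset of $\C^k$ is constructible (Chevalley's theorem). A constructible set with nonempty Euclidean interior contains a nonempty Zariski open set, and is therefore dense \citep[Chapter~2]{mumford}.
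\item If $z_j$ are distinct real numbers and $q_j$ are nonzero real polynomials, then $\sum_jq_j(t)e^{z_jt}$ has fewer than $\sum_j(1+\deg q_j)$ real zeros \citep[Part~V, Problem~75]{polya}.
\end{enumerate}

Several ideas in our proofs have earlier sources. Proving generic uniqueness by comparing tangent spaces is familiar from tensor decomposition \citep{cc,co}. The residue argument in Step~2 of the proof of Proposition~\ref{prop:core} is an elementary case of functional transcendence, in the spirit of \citet{ax}. Testing an analytic condition at a diagonal drift, with the help of (F4), follows \citet{guan}. For equally spaced times we use simultaneous diagonalization, as in second-order source separation \citep{sobi}.

\section{Identification of Linear SDEs from Finitely Many Marginals}\label{sec:ident}

We first describe aliasing. We then prove identifiability for initial distributions without symmetry, and finally for general initial distributions.

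\subsection{Aliasing}

\begin{definition}[Alias]
A parameter $(\tilde A,\tilde H)\in\Theta$ is a \emph{$T$-alias} of $(A,H)$ if, for every $t\in T$,
\begin{equation}\label{eq:alias}
e^{\tilde At}=\pm e^{At}\qquad\text{and}\qquad\tilde Q_t=Q_t .
\end{equation}
\end{definition}

Thus aliases have the same transition kernels at the observed times, up to the reflection $x\mapsto-x$. By \eqref{eq:cov}, they always have the same covariances on $T$.

\begin{lemma}\label{lem:alias}
Let $(\tilde A,\tilde H)$ be a $T$-alias of $(A,H)$.
\begin{enumerate}[label=(\alph*)]
\item If $T$ is incommensurate, then $(\tilde A,\tilde H)=(A,H)$.
\item The same holds if $T$ has step $h$ and all eigenvalues of $A$ and $\tilde A$ lie in the strip $|\operatorname{Im}z|<\pi/(2h)$.
\item The marginals agree on $T$ if and only if all signs in \eqref{eq:alias} are positive or $-X_0\sim X_0$.
\end{enumerate}
\end{lemma}

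\begin{proof}
The identity $Q_{s+t}=Q_s+e^{As}Q_te^{A^\top s}$ holds for all real $s,t$. Hence the real times satisfying \eqref{eq:alias} form a closed subgroup of $\R$. In case (a) this subgroup is $\R$. The sign is positive near $t=0$, and differentiating there gives the claim.

In case (b), both $2hA$ and $2h\tilde A$ are the principal logarithm of $e^{2hA}$, so $\tilde A=A$. If $\lambda_i$ are the eigenvalues of $A$, the linear map $H\mapsto Q_h$ has eigenvalues $\int_0^he^{(\lambda_i+\lambda_j)s}\dd s\ne0$. Thus $\tilde H=H$. Part (c) follows from \eqref{eq:cf}.
\end{proof}

\subsection{SDE Identifiability from Three Snapshots}

Define the group of symmetries of $p_0$ up to Gaussian factors by
\[
\Gamma=\bigl\{g\in GL_d(\R):\text{for some }Q\in\Sym,\ \ \varphi(g^\top\xi)=\varphi(\xi)e^{-\xi^\top Q\xi/2}\text{ for all }\xi\bigr\}.
\]
Suppose that the moment generating function of $p_0$ is finite near the origin. Then $\varphi$ is real-analytic, so $\Gamma$ is the stabilizer of the cumulants of order other than two. This is a real algebraic group, and so it has finitely many connected components. It is therefore finite exactly when it contains no nontrivial one-parameter subgroup, that is, exactly when $p_0$ is not weakly ARI. The next theorem needs only the finiteness of $\Gamma$, and no moments.

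\begin{theorem}[Identifiability from three snapshots]\label{thm:three}
Suppose that $\Gamma$ is finite.
\begin{enumerate}[label=(\alph*)]
\item For every $(A,H)\in\Theta$ and almost every $(t_1,t_2)\in(0,\infty)^2$, the marginals at $0,t_1,t_2$ identify $(A,H)$.
\item Let $|T|\ge3$. For almost every $A$ and every $H\succeq0$, each parameter with the same marginals on $T$ is a $T$-alias of $(A,H)$.
\item If $|T|\ge|\Gamma|+2$ and $t_1,\dots,t_n$ are linearly independent over $\mathbb Q$, then the marginals on $T$ identify every $(A,H)\in\Theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
If two parameters have the same marginal at time $t$, then \eqref{eq:cf} gives
\[
g_t:=e^{-At}e^{\tilde At}\in\Gamma .
\]
If moreover $g_t=\pm I$, then taking absolute values in \eqref{eq:cf} near $\xi=0$ gives $\tilde Q_t=Q_t$. So it suffices to control $g_t$.

(a) Fix $A$ and $t_1$. The eigenvalues of all matrices $\tilde A$ with $g_{t_1}\in\Gamma$ lie in one countable set $L$. For $\mu\in L^d$ and $g\in\Gamma\setminus\{I\}$, consider the equation
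\[
\operatorname{tr}(e^{At}g)=\sum_ie^{\mu_it}.
\]
It fails at $t=0$, because a matrix $g\ne I$ of finite order has trace less than $d$. By analyticity it has countably many solutions $t$. Hence only countably many $t_2$ admit an $\tilde A$ with $g_{t_1}\in\Gamma$ and $g_{t_2}\in\Gamma\setminus\{I\}$. The set of such pairs $(t_1,t_2)$ is $\sigma$-compact, so it is null by Fubini's theorem. The same holds with $t_1$ and $t_2$ exchanged. For almost every pair we therefore have $g_{t_1}=g_{t_2}=I$ and $t_1/t_2\notin\mathbb Q$, and Lemma~\ref{lem:alias}(a) applies.

(b) Let $s\ne t$ be positive elements of $T$. The matrices $e^{As}g_s$ and $e^{At}g_t$ commute. By (F1), for $A$ outside a null set, the pair $(g,g')=(g_s,g_t)\in\Gamma^2$ must be one for which $e^{Bs}g$ and $e^{Bt}g'$ commute for \emph{all} matrices $B$. The terms of order zero and one in $B$ give
\[
gg'=g'g,\qquad t\,(gBg^{-1}-B)=s\,(g'Bg'^{-1}-B).
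\]
Conjugation by $g$ and conjugation by $g'$ are commuting operators of finite order, so they are simultaneously diagonalizable. Their joint eigenvalues satisfy $t(\alpha-1)=s(\alpha'-1)$ and $|\alpha|=|\alpha'|=1$. The circles $|z+t|=t$ and $|z+s|=s$ meet only at $0$, so $\alpha=\alpha'=1$. Thus $g$ and $g'$ are real scalar matrices of finite order, and each equals $\pm I$.

(c) By the pigeonhole principle, there are two different pairs $\{s,t\}\subset T$ with $g_s=g_t$. For each of them, $e^{\tilde A(t-s)}=e^{A(t-s)}$. The two differences have an irrational ratio, so the two exponentials agree on a dense subgroup of $\R$. Hence $\tilde A=A$, and Lemma~\ref{lem:alias}(a) applies.
\end{proof}

Two snapshots do not suffice for any $p_0$, by Example~\ref{ex:alias} in Appendix~\ref{app:examples}.

\subsection{SDE Identifiability from Four Snapshots}

We now drop the assumption on $\Gamma$. If $p_0$ is a centered Gaussian, then $\Gamma=GL_d(\R)$ and the covariances carry all the available information. Our main theorem uses nothing else.

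\begin{theorem}[Generic identifiability from four snapshots]\label{thm:four}
Let $p_0$ have covariance $C_0$, and let $m+\rank C_0\ge d$. Let $T$ be a schedule with $|T|\ge4$. If $d\ge3$, assume that $T$ is not of the form $\{0,h,2h,3h\}$.

Then, for Lebesgue-almost every $(A,G)\in\R^{d\times d}\times\R^{d\times m}$, the parameters in $\Theta$ with the same covariances on $T$ as $(A,GG^\top)$ are exactly its $T$-aliases. In particular, if $T$ is incommensurate, these covariances identify $(A,GG^\top)$.
\end{theorem}

The rank condition holds for every $p_0$ when $m\ge d$, and for every $m$ when $C_0\succ0$. For example, the times $0,1,\sqrt2,2$ give uniqueness in every dimension. The times $0,1,2,4$ give uniqueness within the strip of Lemma~\ref{lem:alias}(b).

In view of \eqref{eq:cov}, we study the map
\[
\Phi_T(A,V)=\Bigl(\int_0^{t_k}e^{As}Ve^{A^\top s}\,\dd s\Bigr)_{k=1}^n,\qquad(A,V)\in\R^{d\times d}\times\Sym .
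\]
A \emph{competitor} of $(A,V)$ is a pair $(\tilde A,\tilde V)$ with the same image. This relation is preserved by the action
\[
P\cdot(A,V)=(PAP^{-1},PVP^\top),\qquad P\in GL_d .
\]
We will show that, generically, every competitor has a drift commuting with $A$, and that every such competitor is an alias.

\subsubsection{Commuting Competitors}

Fix three times $0<t_1<t_2<t_3$. Put $\tau=(t_1,t_2,t_3)$ and $\one=(1,1,1)$, and for $z\in\C$ define
\[
u(z)=(e^{zt_1},e^{zt_2},e^{zt_3}),\qquad\gamma(z)=u(z)-\one,\qquad\nu(z)=\gamma(z)\times\gamma'(z).
\]
The dot and cross products on $\C^3$ are bilinear, with no conjugation. Juxtaposition of vectors in $\C^3$ denotes their coordinatewise product, so that $\gamma'(z)=\tau u(z)$.

\begin{lemma}\label{lem:curve}
\begin{enumerate}[label=(\alph*)]
\item For distinct nonzero reals $z,z_2,z_3$, each of the following triples is a basis of $\C^3$:
\[
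\bigl(\gamma(z),\gamma(z_2),\gamma(z_3)\bigr),\qquad\bigl(\gamma(z),\gamma'(z),\gamma''(z)\bigr),\qquad\bigl(\gamma(z),\gamma'(z),\tau\bigr).
\]
\item There is a countable set $E\subset\C$ such that every $z\notin E$ has the following properties. The vectors $\gamma(z),\gamma'(z),\tau$ are independent. The vector $\gamma(z)$ is not parallel to $\one$ or to $(0,0,1)$. Finally, if $\gamma(\tilde z)=c\,\gamma(z)$ with $\tilde z\in\C$ and $c\ne0$, then $u(\tilde z)=u(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A dependence would give a nonzero real function vanishing at $0,t_1,t_2,t_3$ in the span of
\[
\{1,e^{zt},e^{z_2t},e^{z_3t}\},\qquad\{1,e^{zt},te^{zt},t^2e^{zt}\},\qquad\text{or}\qquad\{1,t,e^{zt},te^{zt}\},
\]
respectively. This contradicts (F4).

(b) By (a) and analyticity, the first two properties fail only on a discrete set. Consider a zero of the map $(z,\tilde z,c)\mapsto\gamma(\tilde z)-c\gamma(z)$ at which $c\notin\{0,1\}$ and the first property holds. There $u(\tilde z)=(1-c)\one+c\,u(z)$, so the columns of the Jacobian are
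\[
-c\,\gamma'(z),\qquad(1-c)\tau+c\,\gamma'(z),\qquad-\gamma(z).
\]
These are independent. Such zeros are therefore isolated, and there are countably many of them. We add their first coordinates to $E$.
\end{proof}

For a schedule with $|T|\ge4$, let $E_T$ be the union of the sets $E$ over all triples of positive times in $T$.

\begin{lemma}\label{lem:commute}
Let $|T|\ge4$. Suppose that $A=P\diag(\lambda)P^{-1}$ has distinct eigenvalues, that $\lambda_i+\lambda_j\notin E_T$ for all $i,j$, and that no entry of $P^{-1}VP^{-\top}$ vanishes. If a competitor satisfies $\tilde AA=A\tilde A$, then $e^{\tilde At}=\pm e^{At}$ for all $t\in T$. These hypotheses hold for almost every $(A,V)$.
\end{lemma}

\begin{proof}
Commutation gives $\tilde A=P\diag(\tilde\lambda)P^{-1}$. Fix $i,j$ and a triple of positive times, and put $z=\lambda_i+\lambda_j$ and $\tilde z=\tilde\lambda_i+\tilde\lambda_j$. Comparing entries in the eigenbasis gives
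\[
(P^{-1}VP^{-\top})_{ij}\,\frac{\gamma(z)}{z}=(P^{-1}\tilde VP^{-\top})_{ij}\,\frac{\gamma(\tilde z)}{\tilde z},
\]
where the last quotient means $\tau$ if $\tilde z=0$. The left side is not a multiple of $\tau$. Hence $\gamma(\tilde z)$ is a nonzero multiple of $\gamma(z)$, and $u(\tilde z)=u(z)$ by Lemma~\ref{lem:curve}(b). For each $t\in T$, the numbers $r_i=e^{(\tilde\lambda_i-\lambda_i)t}$ thus satisfy $r_ir_j=1$ for all $i,j$. They are all $1$ or all $-1$.

For the last statement, the discriminant of the characteristic polynomial and the countably many products $\prod_{i\le j}(\lambda_i+\lambda_j-z)$, $z\in E_T$, are nonzero polynomials in $A$. For fixed $A$, each entry of $P^{-1}VP^{-\top}$ is a nonzero linear function of $V$.
\end{proof}

\subsubsection{Local Geometry at Decoupled Systems}

From here until the end of the proof of Proposition~\ref{prop:core}, let $T=\{0,t_1,t_2,t_3\}$ be \emph{not equally spaced}. Write $\Phi=\Phi_T$, and extend $\Phi$ holomorphically to complex $A$ and complex symmetric $V$. If $T$ is commensurate, we rescale time so that $t_1,t_2,t_3$ are integers with greatest common divisor one.

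Define a subset of the complex projective plane by
\[
\mathcal C=\{[\gamma(z)]:\gamma(z)\ne0\}\cup\{[\tau],[\one],[0:0:1]\}.
\]
In the commensurate case, $\mathcal C$ is the image of the Riemann sphere under the continuous map
\begin{equation}\label{eq:sphere}
w\longmapsto\Bigl[\frac{w^{t_1}-1}{w-1}:\frac{w^{t_2}-1}{w-1}:\frac{w^{t_3}-1}{w-1}\Bigr].
\end{equation}
Here $w=e^z$, and the three added points correspond to $w=1,0,\infty$.

For $\lambda\in\C^d$, write $\gamma_{ij}=\gamma(\lambda_i+\lambda_j)$ and $\nu_i=\nu(2\lambda_i)$.

\begin{definition}[Regular spectrum]
We call $\lambda\in\C^d$ \emph{regular} if the following hold for all $i\ne j$.
\begin{enumerate}[label=(R\arabic*)]
\item $2\lambda_i\notin E$ and $\nu_i\cdot\gamma''(2\lambda_i)\ne0$.
\item The vectors $\gamma_{ii},\gamma_{jj},\gamma_{ij}$ form a basis of $\C^3$.
\item No point $[\omega]\in\mathcal C$ satisfies $\nu_i\cdot\omega=\nu_j\cdot\omega=0$. In particular, $\nu_j\cdot\gamma_{ii}\ne0$.
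\item If $T$ is commensurate, then $\nu_i\cdot\gamma(2\lambda_i+\ii\pi)\ne0$, and the coefficients in
\[
\gamma(\lambda_i+\lambda_j+\ii\pi)=p\,\gamma_{jj}+q\,\gamma_{ii}+\kappa\,\gamma_{ij}
\]
satisfy $p\;\nu_i\cdot(p\,\gamma_{jj}+2\kappa\,\gamma_{ij})\ne0$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:regular}
Regular spectra are dense in $\C^d$.
\end{lemma}

The proof is in Appendix~\ref{app:proofs}. The last part of (R4) is the only place where unequal spacing is needed.

We view a triple of complex symmetric matrices as one symmetric matrix with entries in $\C^3$, and write $\mathcal S$ for the space of these. For $\omega\in\C^3$ and a symmetric matrix $M$, the element $\omega M\in\mathcal S$ has entries $M_{ij}\omega$.

Let $\mathcal O$ be the dense open set of complex pairs $(A,V)$ for which the eigenvalues of $A$ are distinct and satisfy $\lambda_i+\lambda_j\ne0$ for all $i,j$. With $\Lambda=\diag(\lambda)$, each such pair can be written as
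\begin{equation}\label{eq:coords}
(A,V)=P\cdot(\Lambda,\Lambda K+K\Lambda),\qquad\text{and then}\qquad\Phi(A,V)=P\,[K_{ij}\gamma_{ij}]\,P^\top .
\end{equation}
Here $K$ is symmetric. The triple $(\lambda,P,K)$ is unique up to permuting the eigenvalues and \emph{rescaling} $(P,K)\mapsto(PS,S^{-1}KS^{-1})$ by a diagonal matrix $S$. Locally it can be chosen holomorphically.

Near a point with $P=I$ we normalize $P=I+Y$, where $Y$ has zero diagonal. Then $(\lambda,Y,K)$ are local coordinates, in which $\Phi$ becomes
\[
\Xi(\lambda,Y,K)=(I+Y)\,[K_{ij}\gamma(\lambda_i+\lambda_j)]\,(I+Y)^\top .
\]
For fixed $\lambda$, let $\mathcal W_K\subset\mathcal S$ be the range of $D\Xi$ at $(\lambda,0,K)$. Call $\eta\in\mathcal S$ \emph{flat at $K$} if, at this point,
\[
\eta=D\Xi[\xi]\quad\text{for some $\xi$ with}\quad D^2\Xi[\xi,\xi]\in\mathcal W_K .
\]
Scalar multiples of flat vectors are flat. If a holomorphic curve $c(s)$ through $(\lambda,0,K)$ satisfies $\Xi(c(s))=\Xi(c(0))+s\eta$, then differentiating twice shows that $\eta$ is flat.

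At $K=I$ the coordinates of the system decouple, and these objects are explicit.

\begin{lemma}\label{lem:diag}
Let $\lambda$ be regular. At $(\lambda,0,I)$, for a direction $\xi=(\delta,Y,L)$ and for $i\ne j$,
\begin{gather}
D\Xi[\xi]_{ii}=L_{ii}\gamma_{ii}+2\delta_i\gamma'(2\lambda_i),\qquad
D\Xi[\xi]_{ij}=Y_{ij}\gamma_{jj}+Y_{ji}\gamma_{ii}+L_{ij}\gamma_{ij},\label{eq:first}\\
\tfrac12\,\nu_i\cdot D^2\Xi[\xi,\xi]_{ii}=2\delta_i^2\,\nu_i\cdot\gamma''(2\lambda_i)+\sum_{l\ne i}Y_{il}\;\nu_i\cdot(Y_{il}\gamma_{ll}+2L_{il}\gamma_{il}).\label{eq:second}
\end{gather}
The derivative $D\Xi$ is injective there, and
\begin{equation}\label{eq:tangent}
\mathcal W_I=\{\eta\in\mathcal S:\nu_i\cdot\eta_{ii}=0\text{ for all }i\}.
\end{equation}
\end{lemma}

\begin{proof}
Expand $\Xi(\lambda+s\delta,sY,I+sL)$ in $s$. The linear term is \eqref{eq:first}. The $(i,i)$ entry equals
\[
(1+sL_{ii})\,\gamma(2\lambda_i+2s\delta_i)+s^2\sum_{l\ne i}\bigl(Y_{il}^2\gamma_{ll}+2Y_{il}L_{il}\gamma_{il}\bigr)+O(s^3).
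\]
Since $\nu_i$ annihilates $\gamma_{ii}$ and $\gamma'(2\lambda_i)$, this gives \eqref{eq:second}. Injectivity and \eqref{eq:tangent} follow from \eqref{eq:first}, (R1) and (R2).
\end{proof}

Although $\Phi$ is transcendental, its value and its tangent space depend algebraically on the vectors $x_i=u(\lambda_i)$. To use this, we let $x=(x_1,\dots,x_d)$ range freely over $(\C^3)^d$. Put $B=[K_{ij}(x_ix_j-\one)]$ and $\beta(x,P,K)=PBP^\top$. Let $\mathcal W(x,P,K)$ be the range of the linear map
\[
(\delta,Y,L)\longmapsto P\Bigl(\bigl[L_{ij}(x_ix_j-\one)+(\delta_i+\delta_j)K_{ij}\,\tau x_ix_j\bigr]+YB+BY^\top\Bigr)P^\top .
\]
Where this linear map is injective, $\Psi=(\beta,\mathcal W)$ is a well-defined rational map into the product of $\mathcal S$ and a Grassmannian. It is invariant under rescaling. When $x_i=u(\lambda_i)$ for all $i$, which we abbreviate to $x=u(\lambda)$, it records the value of $\Phi$ and the range of $D\Phi$.

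\begin{lemma}\label{lem:gauss}
There is a dense, open, $GL_d(\C)$-invariant set $\mathcal O'\subset\mathcal O$ on which $D\Phi$ is injective and the kernel of $D\Psi$ at $(u(\lambda),P,K)$ consists only of the rescaling directions.
\end{lemma}

\begin{proof}
Both requirements are conditions of maximal rank. They do not depend on $P$, and the relevant minors are analytic in $(\lambda,K)$. It is therefore enough to check them at $P=K=I$ with $\lambda$ regular. Injectivity of $D\Phi$ holds by Lemma~\ref{lem:diag}.

Modulo rescaling, a vector in the kernel of $D\Psi$ has the form $(\dot x,Y,L)$, where $Y$ has zero diagonal. The off-diagonal entries of $D\beta$ are those in \eqref{eq:first}, so $Y=0$ and $L$ is diagonal. With $y_i=x_i^2$, the diagonal entries give $\dot y_i=-L_{ii}\gamma_{ii}$.

The vector is thus tangent to the locus where $P=I$ and $K$ is diagonal. On that locus, near our point,
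\[
\mathcal W=\{\eta:\eta_{ii}\in\operatorname{span}(y_i-\one,\ \tau y_i)\text{ for all }i\}.
\]
For these planes to be stationary, the vector $\tau\dot y_i=-L_{ii}(\gamma'(2\lambda_i)-\tau)$ must lie in the span of $\gamma_{ii}$ and $\gamma'(2\lambda_i)$. Since $2\lambda_i\notin E$, this forces $L_{ii}=0$. Then $2x_i\dot x_i=\dot y_i=0$, so $\dot x=0$.
\end{proof}

\subsubsection{Global Uniqueness}

Injectivity of $D\Phi$ gives only local uniqueness. The next proposition excludes distant competitors. We deform the true system to a decoupled one, and show that any competitor is forced to converge to it as well.

\begin{proposition}\label{prop:core}
Let $T$ consist of four times that are not equally spaced. For almost every real pair $(A,V)$, every competitor satisfies $\tilde AA=A\tilde A$.
\end{proposition}

\begin{proof}
Suppose not.

\medskip\noindent\emph{Step 1: a holomorphic family of competitors.}
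Apply (F2) to the set of real $((A,V),(\tilde A,\tilde V))$ with equal images under $\Phi$ and with $\tilde AA\ne A\tilde A$. Its projection to $(A,V)$ is not null. By Sard's theorem, this projection is a submersion at some point of one of the submanifolds, so it has a local analytic section. Extending the section holomorphically gives a map $\psi$ on a complex open set $U$ such that $\Phi\circ\psi=\Phi$, and such that the drifts of $\theta$ and $\psi(\theta)$ do not commute for any $\theta\in U$.

Shrink $U$ so that $U\subset\mathcal O'$. By the chain rule, $D\psi$ is then invertible, so $\psi$ is locally biholomorphic. Shrink $U$ again so that $\psi(U)\subset\mathcal O'$. The chain rule also shows that $D\Phi$ has the same range at $\theta$ and at $\psi(\theta)$.

By Lemma~\ref{lem:regular}, some point of $U$ has a regular spectrum $\lambda$, which we now fix. After acting on $U$ and $\psi(U)$ by the same element of $GL_d(\C)$, we may assume that
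\[
\theta_K=(\Lambda,\Lambda K+K\Lambda)\in U
\]
for all $K$ in a small ball $\Omega$ of complex symmetric matrices. Write $\psi(\theta_K)$ in the form \eqref{eq:coords}, with $(\tilde\lambda,\tilde P,\tilde K)$ holomorphic in $K\in\Omega$. We remove the rescaling freedom by setting one chosen entry of each column of $\tilde P$ equal to one. Then
\begin{equation}\label{eq:psi}
\Psi(u(\tilde\lambda),\tilde P,\tilde K)=\Psi(u(\lambda),I,K),\qquad K\in\Omega .
\end{equation}

\medskip\noindent\emph{Step 2: if $T$ is incommensurate, then $\tilde\lambda$ is constant on $\Omega$.}
Restrict $K$ to a complex line that meets $\Omega$, with coordinate $s$. The right side of \eqref{eq:psi} is rational in $s$. By Lemma~\ref{lem:gauss}, the normalized triple $(u(\tilde\lambda),\tilde P,\tilde K)$ solves a system of rational equations whose Jacobian in the unknowns has full column rank. Its entries are therefore algebraic functions of $s$.

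Fix an index $a$, and choose $k,l$ with $t_k/t_l\notin\mathbb Q$. The algebraic functions $f=e^{t_k\tilde\lambda_a}$ and $g=e^{t_l\tilde\lambda_a}$ extend to nonzero meromorphic functions on a common compact connected Riemann surface. There they satisfy
\[
t_l\,\frac{\dd f}{f}=t_k\,\frac{\dd g}{g}.
\]
Taking residues gives $t_l\operatorname{ord}f=t_k\operatorname{ord}g$ at every point. The orders are integers, so both vanish. Thus $f$ has no poles and is constant, and so is $\tilde\lambda_a$. Since the line was arbitrary, the claim follows.

\medskip\noindent\emph{Step 3: moving $K$ to the identity.}
Write $\tilde\gamma_{ab}=\gamma(\tilde\lambda_a+\tilde\lambda_b)$, and let $v_1,\dots,v_d$ be the columns of $\tilde P$. For $K\in\Omega$ the following hold.
\begin{enumerate}[label=(S\arabic*)]
\item All $\tilde\gamma_{aa}$ are nonzero. The matrix $\tilde P$ is invertible, and is not the product of a permutation matrix and a diagonal matrix.
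\item $\tilde P\,[\tilde K_{ab}\tilde\gamma_{ab}]\,\tilde P^\top=[K_{ij}\gamma_{ij}]$.
\item Every vector $\eta^{ab}=\tilde\gamma_{ab}\,(v_av_b^\top+v_bv_a^\top)$ is flat at $K$.
\end{enumerate}
Indeed, (S1) holds because $D\Phi$ is injective at $\psi(\theta_K)$ and the drifts do not commute, and (S2) is the identity $\Phi\circ\psi=\Phi$. For (S3), varying $\tilde K_{ab}=\tilde K_{ba}$ moves the value of $\Phi$ along a straight line with direction $\eta^{ab}$. Since $\psi$ is locally biholomorphic, this line is locally also the image of a curve through $\theta_K$.

Let $\mathcal K$ be the set of all complex symmetric $K$ for which some $(\tilde\lambda,\tilde P,\tilde K)$ satisfies (S1)--(S3). In the incommensurate case, we require $\tilde\lambda$ to be the constant from Step~2. In the commensurate case, $\tilde\lambda$ enters only through polynomials in the numbers $e^{\tilde\lambda_a}\in\C\setminus\{0\}$, and we take these as the variables. Since $\lambda$ is fixed, $D\Xi$ and $D^2\Xi$ at $(\lambda,0,K)$ are polynomial in $K$. In both cases, $\mathcal K$ is therefore a projection of a constructible set. It contains $\Omega$, so it is dense by (F3).

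Choose a sequence $K\to I$ in $\mathcal K$, together with data satisfying (S1)--(S3). We suppress the sequence index and pass to subsequences freely. We may also rescale or permute the columns of $\tilde P$, adjusting $\tilde K$ and $\tilde\lambda$ accordingly. Because $D\Xi$ is injective at $K=I$, limits of vectors in $\mathcal W_K$ lie in $\mathcal W_I$, and limits of flat vectors are flat at $I$.

\medskip\noindent\emph{Step 4: each competing eigenvector converges to a coordinate axis.}
We may assume that $[v_a]\to[v]$ in projective space and that $[\tilde\gamma_{aa}]\to[\omega]\in\mathcal C$. The second sequence is constant in the incommensurate case. In the commensurate case, we let $e^{2\tilde\lambda_a}$ converge to a point $w$ of the Riemann sphere and use \eqref{eq:sphere}.

The vector $\omega\,vv^\top$ is flat at $I$. By \eqref{eq:tangent}, we have $\nu_i\cdot\omega=0$ whenever the $i$th coordinate of $v$ is nonzero. By (R3), this happens for only one index $i=\sigma(a)$, so $[v]=[e_i]$. By \eqref{eq:first}, the preimage of $\omega\,e_ie_i^\top$ under $D\Xi$ has no nonzero coordinates other than $\delta_i$ and $L_{ii}$. Flatness, \eqref{eq:second} and (R1) give $\delta_i=0$. Hence $[\omega]=[\gamma_{ii}]$.

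Now apply Lemma~\ref{lem:curve}(b) with $z=2\lambda_i$. In the incommensurate case it gives $\tilde\lambda_a=\lambda_i$. In the commensurate case it gives first $w\notin\{0,1,\infty\}$ and then $w=e^{2\lambda_i}$, and we are free to change $\tilde\lambda_a$ by multiples of $2\pi\ii$. So we may assume that
\[
[v_a]\to[e_{\sigma(a)}],\qquad\tilde\lambda_a\to\lambda_{\sigma(a)}+\ii\pi\epsilon_a,\qquad\epsilon_a\in\{0,1\},
\]
with all $\epsilon_a=0$ in the incommensurate case. Rescale $v_a$ so that its $\sigma(a)$th coordinate is one.

\medskip\noindent\emph{Step 5: different eigenvectors have different limits.}
Suppose that $\sigma(a)=\sigma(b)=i$ with $a\ne b$. If $\epsilon_a\ne\epsilon_b$, then $\eta^{ab}\to2\gamma(2\lambda_i+\ii\pi)\,e_ie_i^\top$, which is not in $\mathcal W_I$ by (R4). So $\epsilon_a=\epsilon_b$.

Put $\mu=\tilde\lambda_b-\tilde\lambda_a$ and $r=v_b-v_a$. Both tend to zero, $r_i=0$, and $r\ne0$ because $\tilde P$ is invertible. With $s=|\mu|+\|r\|$, we may assume that $(\mu,r)/s\to(\mu^*,r^*)\ne0$. Consider
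\[
\zeta=\tfrac12\eta^{aa}-\eta^{ab}+\tfrac12\eta^{bb}\in\mathcal W_K .
\]
Writing $y^{\otimes2}=yy^\top$, the $k$th of its three component matrices is
\[
e^{2\tilde\lambda_at_k}\bigl(r+(e^{\mu t_k}-1)v_b\bigr)^{\otimes2}-r^{\otimes2}.
\]
Thus $\zeta/s^2$ converges to an element $\zeta^*\in\mathcal W_I$ with component matrices
\[
e^{2\lambda_it_k}(r^*+t_k\mu^*e_i)^{\otimes2}-(r^*)^{\otimes2}.
\]
Its diagonal entries are $\zeta^*_{ii}=(\mu^*)^2\gamma''(2\lambda_i)$ and $\zeta^*_{jj}=(r^*_j)^2\gamma_{ii}$ for $j\ne i$. By \eqref{eq:tangent}, (R1) and (R3), we get $\mu^*=0$ and $r^*=0$, a contradiction.

So $\sigma$ is a permutation. After relabelling, $\tilde P=I+\tilde Y$, where $\tilde Y$ has zero diagonal and $\tilde Y\to0$.

\medskip\noindent\emph{Step 6: the signs agree.}
Suppose that $\epsilon_i\ne\epsilon_j$. The limit of $\eta^{ij}$ is
\[
\gamma(\lambda_i+\lambda_j+\ii\pi)\,(e_ie_j^\top+e_je_i^\top),
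\]
and it is flat at $I$. In the notation of (R4), its preimage under $D\Xi$ has $Y_{ij}=p$, $Y_{ji}=q$, $L_{ij}=L_{ji}=\kappa$, and all other coordinates zero. Then \eqref{eq:second} gives $p\;\nu_i\cdot(p\gamma_{jj}+2\kappa\gamma_{ij})=0$, contradicting (R4).

All the $\epsilon_i$ are therefore equal. If they equal one, subtract $\ii\pi$ from every $\tilde\lambda_a$. This changes no $\tilde\gamma_{ab}$, because the times are then integers. Now $\tilde\lambda\to\lambda$ and $\tilde Y\to0$. Since every $\gamma_{ij}$ is nonzero, (S2) also gives $\tilde K\to I$. Finally, (S2) says that
\[
\Xi(\tilde\lambda,\tilde Y,\tilde K)=\Xi(\lambda,0,K),
\]
and $\Xi$ is injective near $(\lambda,0,I)$ by Lemma~\ref{lem:diag}. Hence $\tilde P=I$ far enough along the sequence, contradicting (S1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Let $\mathcal B_T$ be the set of real pairs $(A,V)$ that have a competitor with $e^{\tilde At}\notin\{e^{At},-e^{At}\}$ for some $t\in T$. This set is $\sigma$-compact and invariant under $GL_d(\R)$. We first show that it is null.

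If $T$ is not of the form $\{0,h,2h,3h\}$, then it contains four times, including $0$, that are not equally spaced. Apply Proposition~\ref{prop:core} to these times, and then Lemma~\ref{lem:commute} to $T$.

The remaining case is $d=2$ and $T=\{0,h,2h,3h\}$. Put
\begin{equation}\label{eq:increments}
F=e^{Ah},\qquad\Delta_k=\int_{kh}^{(k+1)h}e^{As}Ve^{A^\top s}\,\dd s,\qquad\text{so that}\qquad\Delta_{k+1}=F\Delta_kF^\top .
\end{equation}
For almost every $(A,V)$, the matrix $\Delta_0$ is invertible and $M=\Delta_1\Delta_0^{-1}$ has distinct eigenvalues. This follows from (F1) and the example $A=\diag(1,2)$, $V=I$. For any competitor, $R=F^{-1}\tilde F$ satisfies $R\Delta_kR^\top=\Delta_k$ for $k=0,1$. So $R$ commutes with $M$, and is a polynomial in $M$. From $M\Delta_0=\Delta_0M^\top$ we get $R\Delta_0=\Delta_0R^\top$, and hence $R^2=I$. Since $\det R>0$ and $d=2$, we conclude that $R=\pm I$. Thus $\mathcal B_T$ is null in this case too.

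We now return to the variables $(A,G)$. Consider the rational map
\[
(P,A,G)\longmapsto P\cdot(A,\ AC_0+C_0A^\top+GG^\top).
\]
By the rank condition, there is a $G$ with $V=C_0+GG^\top\succ0$. The map is a submersion at $(I,\frac12I,G)$. Indeed, variations $\dot P$ give the vectors $(0,\dot PV+V\dot P^\top)$, which fill $\{0\}\times\Sym$, and variations of $A$ project onto the first factor. By (F1), the preimage of $\mathcal B_T$ is null. By invariance, this preimage is the product of $GL_d(\R)$ with a set of pairs $(A,G)$, and that set must be null.

Outside that set, equality of the covariances on $T$ forces $e^{\tilde At}=\pm e^{At}$ for all $t\in T$. Then \eqref{eq:cov} gives $\tilde Q_t=Q_t$. Conversely, aliases have equal covariances on $T$. The last statement of the theorem follows from Lemma~\ref{lem:alias}(a).
\end{proof}

\subsection{Optimality and Low-Rank Noise}

\begin{corollary}[Characterization of identifying schedules]\label{cor:class}
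Let $m\ge d\ge2$. For a schedule $T$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item For every $p_0$ with finite second moments, the marginals on $T$ identify $(A,GG^\top)$ for almost every $(A,G)$.
\item $T$ is incommensurate and $|T|\ge4$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:four} shows that (ii) implies (i). In Appendix~\ref{app:examples}, Example~\ref{ex:three} shows that (i) fails when $|T|\le3$, and Example~\ref{ex:alias} shows that it fails when $T$ is commensurate.
\end{proof}

The schedule excluded from Theorem~\ref{thm:four} is a real exception. For $d\ge3$, Example~\ref{ex:ap} gives an open set of parameters that four equally spaced snapshots do not determine even up to aliasing.

Theorem~\ref{thm:four} also says how little is lost by not observing trajectories. If $p_0$ is not symmetric about the origin, Lemma~\ref{lem:alias}(c) removes the sign in \eqref{eq:alias}. For almost every parameter, the marginals on $T$ then determine the joint law of $(X_t)_{t\in T}$.

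The generic theorem of \citet{guan} has no rank condition. The next result covers the case $m+\rank C_0<d$ as well, with a number of snapshots that is still independent of $d$. It is proved in Appendix~\ref{app:proofs}.

\begin{proposition}[Noise of arbitrary rank]\label{prop:lowrank}
If $T\supset\{0,h,2h,3h,4h\}$ for some $h>0$, then the conclusion of Theorem~\ref{thm:four} holds for every $C_0$ and every $m\ge1$. In particular, these five times and one irrational multiple of $h$ identify $(A,GG^\top)$ for almost every $(A,G)$.
\end{proposition}

\section{Causal Graph Identification from Four Snapshots}\label{sec:causal}

As shown by \citet[Section~4]{guan}, the causal graph of \eqref{eq:sde} has an edge $i\to j$ exactly when $A_{ji}\ne0$, and a nonzero off-diagonal entry $H_{ij}$ implies that $i$ and $j$ share a latent noise source. However, almost every matrix has no zero entries, so a statement about almost every $A$ covers only the complete graph. The invariance of $\mathcal B_T$ lets us treat sparse graphs too.

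For a directed graph $\mathcal G$ on $\{1,\dots,d\}$, let $\mathcal A_{\mathcal G}$ be the linear space of matrices with $A_{ji}=0$ whenever $i\to j$ is not an edge. We equip it with its own Lebesgue measure.

\begin{corollary}[Identifiability on a given graph]\label{cor:graph}
Let $\mathcal G$ contain all self-edges, and let $T$ be incommensurate with $|T|\ge4$. The covariances on $T$ identify $(A,H)$ in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item for every $C_0\succeq0$ and almost every $(A,H)$ with $A\in\mathcal A_{\mathcal G}$ and $H\succ0$;
\item for every $H\succeq0$ and almost every $(A,C_0)$ with $A\in\mathcal A_{\mathcal G}$ and $C_0\succ0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $Z$ denote $H$ in case (a) and $C_0$ in case (b). On $GL_d(\R)\times\mathcal A_{\mathcal G}\times\Sym$, consider the map
\[
(P,A,Z)\longmapsto P\cdot(A,\ AC_0+C_0A^\top+H).
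\]
Take $P=I$ and $A=\diag(1,\dots,d)$. Variations of $Z$ fill $\{0\}\times\Sym$. In the first factor, variations of $P$ give all matrices with zero diagonal, and variations of $A$ give all diagonal matrices. The map is thus a submersion at this point. By (F1) and invariance, $(A,V)\notin\mathcal B_T$ for almost every $(A,Z)$. We conclude as in the proof of Theorem~\ref{thm:four}.
\end{proof}

Competing parameters range over all of $\Theta$, so the graph does not have to be known in advance. Cycles are allowed, and case (b) permits any prescribed pattern of confounding.

\section{Discussion}

Continuous observation is not needed for either identifiability theorem of \citet{guan}. Three snapshots are enough when the initial distribution has no generalized rotational symmetry. Without that assumption, four are generically enough, and this is the smallest number that a parameter count allows. The placement of the times matters. A grid always admits aliases, and four equally spaced times admit further ambiguities when $d\ge3$. Moving one of those four times, even to another point of the same grid, generically removes the further ambiguities.

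\subsection{Limitations and Future Work}

First, our results concern exact marginals. They give no stability estimate or sample complexity. Since measurement times have finite precision, a quantitative theory would naturally include a bound on the frequencies of the drift, as in Lemma~\ref{lem:alias}(b).

Second, the proof of Theorem~\ref{thm:four} neither describes the exceptional set nor gives a reconstruction algorithm. Some exceptional set is unavoidable, since a system observed at equilibrium is not identifiable from any number of marginals.

Finally, when $m+\rank C_0<d$, we have shown that six snapshots suffice but have not determined the optimal number.

\appendix

\section{Non-Identifiable Schedules}\label{app:examples}

Let $J$ be the $d\times d$ matrix with $J_{21}=1$, $J_{12}=-1$, and all other entries zero.

\begin{example}[At most three snapshots]\label{ex:three}
Let $p_0$ be a centered Gaussian and let $|T|\le3$. The marginals are determined by their covariances. On the set $H\succ0$, the data are thus an analytic function of $d^2+d(d+1)/2$ parameters, with values in a space of dimension at most $d(d+1)$. Its rank is locally constant almost everywhere. So almost every $(A,H)$ lies on a manifold of dimension at least $d(d-1)/2$ along which the data are constant.

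The nearby points of this manifold are generically not aliases. Indeed, the analytic map $(A,H)\mapsto(e^{At_1},Q_{t_1})$ is a local diffeomorphism at $A=0$, and hence almost everywhere.
\end{example}

\begin{example}[Commensurate times]\label{ex:alias}
This is the classical aliasing construction \citep{phillips,hansen}. Let $T\subset h\mathbb Z$, and let $(A,H)$ be close to $(-I+J,\,2I)$. Let $\Pi$ be the spectral projector of $A$ for its eigenvalue near $-1+\ii$. The real matrix $B=\ii(\Pi-\overline\Pi)$ is close to $J$, commutes with $A$, and satisfies $e^{2\pi B}=I$. Let $S$ solve $AS+SA^\top=-H$, so that $S$ is close to $I$. Define
\[
\tilde A=A+\frac{2\pi}{h}B,\qquad\tilde H=-\tilde AS-S\tilde A^\top .
\]
Then $\tilde H$ is close to $2I$, and so is positive definite. We have $Q_t=S-e^{At}Se^{A^\top t}$, and likewise for $\tilde Q_t$ with the same $S$. Since $e^{\tilde Ah}=e^{Ah}$, the two systems have the same marginals on $T$ for every $p_0$, although $\tilde A\ne A$.
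\end{example}

\begin{example}[Four equally spaced times]\label{ex:ap}
Let $d\ge3$, $T=\{0,1,2,3\}$ and $p_0=\mathcal N(0,2I)$. Put
\[
A_\pm=-\diag(1,1,2,\dots,2)\pm\tfrac\pi2J,\qquad H_*=\diag(2,2,4,\dots,4).
\]
We use the notation \eqref{eq:increments} with $h=1$. At $(A_+,H_*)$,
\[
M=\Delta_1\Delta_0^{-1}=\diag(e^{-2},e^{-2},e^{-4},\dots,e^{-4}).
\]
For $(A,H)$ nearby, let $\Pi$ be the real spectral projector of $M$ for its two eigenvalues near $e^{-2}$, and put $R=I-2\Pi$. Then $R\ne\pm I$, $R^2=I$, and $R$ is a polynomial in $M$. Since $M\Delta_0=\Delta_0M^\top$, it follows that $R\Delta_kR^\top=\Delta_k$ for $k=0,1$.

At $(A_+,H_*)$ we have $FR=e^{A_-}$. So nearby, $\tilde F=FR$ has a real principal logarithm $\tilde A$ close to $A_-$. The linear equation $\tilde Q_1=C_1-\tilde FC_0\tilde F^\top$ has a unique solution $\tilde H$, which is close to $H_*$ and hence positive definite. By construction $\tilde\Delta_0=\Delta_0$, and then \eqref{eq:increments} gives $\tilde\Delta_1=\Delta_1$ and $\tilde\Delta_2=\Delta_2$. All four marginals agree, but $\tilde F\ne\pm F$.
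\end{example}

\section{Additional Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
The second part of (R1), together with (R2) and (R4), asks that finitely many meromorphic functions of $\lambda$ be nonzero. We show that none of them vanishes identically, so that these conditions hold on a dense open set. For (R1) and (R2), this follows from Lemma~\ref{lem:curve}(a).

\emph{First part of (R4).} Subtracting the row $k=0$ from the others shows that $\nu(z)\cdot\gamma(z+\ii\pi)$ is the determinant of the $4\times4$ matrix with rows
\[
e^{zt_k}\bigl(e^{-zt_k},\ 1,\ t_k,\ (-1)^{t_k}\bigr),\qquad k=0,1,2,3.
\]
The functions $e^{-zt_k}$ are linearly independent. The determinant can therefore vanish identically only if $(-1)^{t_k}$ is an affine function of $t_k$. This is impossible, because $(-1)^{t_k}$ takes both values $\pm1$ and repeats one of them.

\emph{Second part of (R4).} Use $a=2\lambda_i$ and $z=\lambda_i+\lambda_j$ as independent variables, and put $\omega=\gamma(z+\ii\pi)$. If $p\equiv0$, then $\det(\gamma(a),\gamma(z),\omega)\equiv0$. The vectors $\gamma(a)$ span $\C^3$, so $\omega$ and $\gamma(z)$ are dependent for all $z$. This contradicts Lemma~\ref{lem:curve}(b), because $u(z+\ii\pi)\ne u(z)$.

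The other factor equals $\nu(a)\cdot(\omega+\kappa\gamma(z))$. With $\chi=\gamma(a)\times\gamma(2z-a)$, we have $\kappa=(\chi\cdot\omega)/(\chi\cdot\gamma(z))$. If this factor vanishes identically, then
\begin{equation}\label{eq:identity}
(\nu(a)\cdot\omega)\,(\chi\cdot\gamma(z))+(\chi\cdot\omega)\,(\nu(a)\cdot\gamma(z))\equiv0 .
\end{equation}
This identity is homogeneous in $\nu(a)$ and in $\chi$. Fix $z$ and let $a$ tend to infinity along the real axis. Comparing leading exponentials gives
\[
[\chi]\to[-1:1:0]\ \text{ as }a\to\pm\infty,\qquad
[\nu(a)]\to\begin{cases}[1:0:0]&\text{as }a\to+\infty,\\ [0:-1:1]&\text{as }a\to-\infty.\end{cases}
\]
Put $w=e^z$, $f_k(w)=w^{t_k}-w^{t_{k-1}}$ and $\rho_k(w)=f_k(-w)/f_k(w)$. The two limits of \eqref{eq:identity} give
\[
\rho_1=-\rho_2=\rho_3 .
\]
Let $\ell_k=t_k-t_{k-1}$. The rational function $\rho_k$ is constant if $\ell_k$ is even, and equals $\pm(1+w^{\ell_k})/(1-w^{\ell_k})$ if $\ell_k$ is odd. Some gap is odd, because the times have greatest common divisor one. Comparing degrees gives $\ell_1=\ell_2=\ell_3$, contrary to the assumption that $T$ is not equally spaced.

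\emph{The remaining conditions.} We claim that $z\mapsto\nu(z)\cdot\omega$ is not identically zero for any fixed $\omega\ne0$. Otherwise $\det(\gamma,\gamma',\omega)$ and its derivative $\det(\gamma,\gamma'',\omega)$ would both vanish. By Lemma~\ref{lem:curve}(a), $\omega$ would then be parallel to $\gamma(z)$ for every real $z\ne0$, which the same lemma rules out.

Now fix $z_1\notin E$. The entire function $z\mapsto\nu(z_1)\cdot\gamma(z)$ is nonzero, so only countably many $[\omega]\in\mathcal C$ satisfy $\nu(z_1)\cdot\omega=0$. By the claim, each of them satisfies $\nu(z_2)\cdot\omega=0$ for only countably many $z_2$.

Take any polydisc inside the dense open set found above, and choose $\lambda_1,\dots,\lambda_d$ in it one at a time. At each stage, (R3) and the condition $2\lambda_i\notin E$ exclude only countably many values. The polydisc therefore contains a regular spectrum.
\end{proof}

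\begin{proof}[Proof of Proposition~\ref{prop:lowrank}]
In the notation \eqref{eq:increments}, the data determine $\Delta_0,\dots,\Delta_3$. For any competitor, $R=F^{-1}\tilde F$ satisfies $R\Delta_kR^\top=\Delta_k$ for $k=0,1,2$. Call the triple $(\Delta_0,\Delta_1,\Delta_2)$ \emph{rigid} if $\Delta_0$ is invertible and only scalar matrices commute with both $\Delta_1\Delta_0^{-1}$ and $\Delta_2\Delta_0^{-1}$. Rigidity forces $R=\pm I$.

For almost every $A$, the matrix $F$ has distinct eigenvalues. If $R=\pm I$, then $\tilde A$ commutes with $F$, and hence with $A$. The hypotheses of Lemma~\ref{lem:commute} hold for almost every $(A,G)$, because each entry of $P^{-1}VP^{-\top}$ is a nonconstant polynomial in $G$. That lemma and \eqref{eq:cov} then show that the competing parameter is an alias. It remains to prove rigidity for almost every $(A,G)$.

The non-rigid triples form an algebraic set, which is invariant under common scaling and simultaneous congruence. If rigidity failed on a set of positive measure, it would fail for all $(A,G)$ by (F1). Replacing $G$ by $sG$, dividing by $s^2$ and letting $s\to\infty$, it would also fail for all $(A,G)$ when $C_0=0$. Take $A=\diag(\lambda)$, and let $G$ have a single nonzero column $g$. Then
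\[
(\Delta_k)_{ij}=K_{ij}\,(x_ix_j-1)(x_ix_j)^k,\qquad K_{ij}=\frac{g_ig_j}{\lambda_i+\lambda_j},\qquad x_i=e^{h\lambda_i}.
\]
The functions $\lambda_1,\dots,\lambda_d,e^{h\lambda_1},\dots,e^{h\lambda_d}$ are algebraically independent. So this triple would be non-rigid even when the scalars $x_i$ are chosen independently of $\lambda$.

Choose $x_i=i+1$, $\lambda_i=\varepsilon^{2i}$ and $g_i=\sqrt2\,\varepsilon^i$. Then
\[
K_{ii}=1,\qquad K_{ij}=\frac{2\varepsilon^{|i-j|}}{1+\varepsilon^{2|i-j|}}\quad(i\ne j).
\]
At $\varepsilon=0$, the matrix $\Delta_1\Delta_0^{-1}=\diag(x_i^2)$ has distinct eigenvalues. For small $\varepsilon$, its left eigenvectors form the rows of a matrix $P=I+\varepsilon Y+O(\varepsilon^2)$ for which $P\Delta_0P^\top$ and $P\Delta_1P^\top$ are diagonal. For $j=i+1$, the coefficient of $\varepsilon$ in $(P\Delta_kP^\top)_{ij}$ is
\[
Y_{ij}(x_j^2-1)x_j^{2k}+Y_{ji}(x_i^2-1)x_i^{2k}+2(x_ix_j-1)(x_ix_j)^k .
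\]
It vanishes for $k=0,1$. The numbers $x_i^2$, $x_ix_j$, $x_j^2$ are distinct and $x_ix_j\ne1$, so by the Vandermonde determinant it does not vanish for $k=2$.

Thus, for small $\varepsilon>0$ and after congruence by $P$, the matrix $\Delta_1\Delta_0^{-1}$ is diagonal with distinct entries, and every superdiagonal entry of $\Delta_2\Delta_0^{-1}$ is nonzero. Only scalar matrices commute with both. The triple is rigid, which is a contradiction.
\end{proof}

\end{document}
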